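# How Many Slow Subspaces Can a Stationary Process Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow subspace-learning selects a projection by trading the variance of a stationary process against the variance of its velocity. We ask how many essentially different projections one process in $\mathbb R^n$ can produce as the trade-off parameter varies. The maximal number of pairwise almost orthogonal $d$-dimensional solutions is shown to be of order $n^2/d$, while it is of order $n/d$ if the two covariances commute. If the dimension of the subspace is left free, the supremum of the trace-norm length of the solution path is exactly $n+\pi n(n-1)/2$. We determine the dependence of this length on the condition number of the data up to a factor $\ln n$. It is also shown that nearly quadratically many almost orthogonal features can be learned from polynomially many observations.

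## 1 Introduction

A learning method with a trade-off parameter returns a family of hypotheses, and the size of this family tells us how much depends on the choice of the parameter. We study this family for the method of slow subspace-learning introduced by Maurer [16].

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary, centered process in $\mathbb R^n$ with $\|X_t\|\le 1/2$. Write $C$ for the covariance of $X_t$, assumed invertible, and $D$ for the covariance of the velocity $\dot X_t=X_t-X_{t-1}$. For $\alpha\in[0,1]$ the method seeks an orthogonal projection $P$ maximizing

$$L_\alpha(P)=\mathbb E\left[\alpha\|PX_0\|^2-(1-\alpha)\|P\dot X_0\|^2\right]=\operatorname{tr}(T_\alpha P),\qquad T_\alpha=\alpha C-(1-\alpha)D.$$

Let $P^d_\alpha$ be the maximizer among projections of rank $d$, and $P^+_\alpha$ the maximizer among all projections. Their ranges, the *slow subspaces*, are the dominant $d$-dimensional eigenspace and the positive eigenspace of $T_\alpha$. Each is considered only for those $\alpha$ where it is unique.

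In [16] these projections are shown to minimize an error bound for a classifier with distance threshold $\sqrt\alpha$, so that $\sqrt\alpha$ is the scale at which categories are resolved. Since $T_\alpha$ increases with $\alpha$, one might expect the slow subspaces at different scales to form a hierarchy. For whitened data, as used in slow feature analysis [20], they do: $P^+_\alpha$ is an increasing chain and $P^d_\alpha$ is constant. But the variance term in $L_\alpha$ was introduced to dispense with whitening. How many different representations of a single process can then appear?

**Number of solutions.** Call two projections $P,P'$ of rank $d$ *$\epsilon$-orthogonal* if $\operatorname{tr}(PP')<\epsilon d$. Let $N_d(X,\epsilon)$ be the largest number of pairwise $\epsilon$-orthogonal projections among the $P^d_\alpha$.

**Theorem 1.** *For $\epsilon\in(0,1/2]$ there is $c(\epsilon)>0$ such that for all $n$ and $1\le d\le \epsilon n/9$*

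$$c(\epsilon)\frac{n^2}{d}\le\max_X N_d(X,\epsilon)\le 1+\frac\pi d\binom n2 .$$

*If $C$ and $D$ commute, then $N_d(X,\epsilon)\le 1+11n/d$.*

Commuting covariances can give $\lfloor n/d\rfloor$ orthogonal solutions, so non-commutativity multiplies the worst case by a factor of order $n$. Some restriction on $d$ is needed: if $d\ge2\epsilon n$, the inequality $\operatorname{tr}(\sum P_i)^2\ge(\operatorname{tr}\sum P_i)^2/n$ shows that any $\epsilon$-orthogonal family has fewer than $1/\epsilon$ members.

For $d=1$ we obtain quadratically many almost orthogonal features in $n$ dimensions, each the unique optimum at its own scale. The other end of the range is also of interest. In the commuting case the slow subspaces correspond to subsets cut from $n$ points in the plane by half-planes. By Haussler's packing lemma [12], only boundedly many such subsets can differ pairwise in a fixed fraction of the points. With $d=\lfloor n/18\rfloor$ Theorem 1 gives a number of order $n$. The packing lemma therefore fails for the spectral half-planes of two non-commuting matrices.

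**Length of the path.** With $\|\cdot\|_1$ the trace norm, define

$$\ell_+(X)=\sup_{\alpha_0<\dots<\alpha_N}\sum_{i=1}^N\|P^+_{\alpha_i}-P^+_{\alpha_{i-1}}\|_1,$$

and define $\ell_d(X)$ in the same way. An increasing chain from $0$ to $I$ has length $n$, so $\ell_+-n$ measures the departure from a hierarchy.

**Theorem 2.** *For all $n$, $d$ and $X$ we have $\ell_d(X)\le\pi\binom n2$. Moreover*

$$\sup_X\ \ell_+(X)=n+\pi\binom n2 .$$

**Conditioning.** The passage from the whitened case to the worst case is governed by the logarithm of the condition number.

**Theorem 3.** *Let $\kappa\ge1$, and let the supremum extend over all processes for which $C$ has condition number at most $\kappa$. Then*

$$\frac n{108}\min\{n,\,1+\ln\kappa\}\le\sup_X\ \ell_+(X)\le n(1+4\ln n)(1+\ln\kappa).$$

So the length is nearly linear if the variances decay like a power, and it can be quadratic if they decay geometrically. There is no such result for fixed $d$, because the processes in Theorem 1 can be given a condition number arbitrarily close to $1$.

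**Estimation.** Theorem 1 says nothing about spectral gaps, and its solutions might conceivably be invisible to a learner with a realistic sample. For $d=1$ this can be excluded at a small loss in the exponent. Let $\hat T_\alpha$ be obtained from $T_\alpha$ by replacing expectations with averages over $m$ consecutive time steps.

**Theorem 4.** *For $\epsilon\in(0,1/2]$ and $\vartheta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$. There are a process in $\mathbb R^n$ and at least $n^{2-\vartheta}$ values of $\alpha$ for which the $P^1_\alpha$ are pairwise $\epsilon$-orthogonal and the two largest eigenvalues of $T_\alpha$ differ by at least $n^{-c}$. If $m\ge n^{2c+4}$, then with probability at least $1-1/n$ the corresponding projections computed from $\hat T_\alpha$ are also pairwise $\epsilon$-orthogonal.*

All our lower bounds use finite-state processes of the type driven by a multi-class task in [16, section 5.1], with $\beta$-mixing coefficients $\beta(\tau)\le2^{-\tau}$.

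The closest question we know of arises in contrastive PCA, where Abid et al [1] compute dominant eigenspaces of a weighted difference of covariances on a grid of weights, and cluster them by principal angles to obtain a few representatives. Theorem 1 shows how many representatives may be needed. Worst-case solution paths have been studied for support vector machines [9] and the Lasso [15], where the paths are piecewise linear and one counts pieces. For semidefinite problems, Giesen et al [10] bound the number of solutions needed to approximate the optimal value, which does not control the optimal subspace. The length of a ground-state path is a standard quantity in adiabatic computation. The bounds of Chiang et al [3], and the recent ones of Han and Choi [11] for ground subspaces, depend on the spectral gap. Our upper bounds need no gap.

The commuting part of Theorem 1 is included only for comparison. Up to the constant it is a case of the shallow packing lemma [7]. We are not aware of an earlier superlinear lower bound on the number of almost orthogonal dominant eigenvectors. Borrowed techniques are credited where they are used.

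## 2 Preliminaries

The eigenvalues of a symmetric matrix $F$ are $\lambda_1(F)\ge\lambda_2(F)\ge\dots$, and $\operatorname{gap}_dF=\lambda_d(F)-\lambda_{d+1}(F)$, taken to be infinite if $F$ has size $d$. If this gap is positive, $\Pi_d(F)$ projects onto the first $d$ eigenvectors. If $F$ is invertible, $\Pi_+(F)$ projects onto its positive eigenspace. Both depend continuously on $F$ where they are defined. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert-Schmidt norm and $Q_v=vv^\top$. The inequalities of Weyl, Horn and Ostrowski used below can be found in [2] and [13].

### 2.1 Pencils and processes

A *pencil* is a family $F(t)=A+tB$ of real symmetric matrices. The next lemma allows us to work with pencils in place of processes.

**Lemma 1.** *(i) If $0\prec C\preceq D\preceq2C$, there is a finite-state process with $\beta(\tau)\le2^{-\tau}$ whose covariances are $\sigma^2C$ and $\sigma^2D$, where $\sigma^2=1/(16n\|C\|)$.*

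*(ii) If $F$ is a pencil with $\|F(0)\|,\|F(1)\|\le1/6$, there is such a process for which $T_\alpha-\sigma^2F(\alpha)$ is a multiple of $I$ for every $\alpha$, with $\sigma^2\ge1/(19n)$.*

*Proof.* Let the $\xi_t$ be independent and uniform on $\{-1,1\}^n$. Independently, let the label $\zeta_t$ be the stationary chain on $\{-1,1\}^n$ which at each step is kept with probability $1/2$ and otherwise redrawn uniformly. The transition kernel of $(\xi_t,\zeta_t)$ dominates half the stationary law, so $\beta(\tau)\le 2^{-\tau}$. Put

$$X_t=\sigma\left((D-C)^{1/2}\xi_t+(2C-D)^{1/2}\zeta_t\right).$$

Then $\|X_t\|\le2\sigma\sqrt{n\|C\|}=1/2$. Both $\xi$ and $\zeta$ have covariance $I$, and their velocities have covariances $2I$ and $I$. This gives (i). For (ii) take $C=I+F(1)$ and $D=\frac32I-F(0)$. □

Let $\nu_\epsilon(n,d)$ be the largest number of pairwise $\epsilon$-orthogonal projections $\Pi_d(F(t))$ for a pencil of size $n$. We can rescale a pencil and substitute an affine function for $t$, so Lemma 1 gives

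$$\max_XN_d(X,\epsilon)=\nu_\epsilon(n,d).$$

Scaling $F$ down brings the condition number of $C$ arbitrarily close to $1$. Appending a very negative diagonal entry shows that $\nu_\epsilon$ is nondecreasing in $n$.

### 2.2 Weak coupling

We need a dimension-free form of standard first-order perturbation theory.

**Lemma 2.** *Let $F$ be symmetric on $\mathbb R^h$, with $\operatorname{gap}_1F\ge g>0$ and leading unit eigenvector $u$. Let $W$ be symmetric on $\mathbb R^h\otimes\mathbb R^k$ with $\|W\|\le w\le g/4$. Put $F'=F\otimes I+W$ and $E=(u\otimes I)^\top W(u\otimes I)$.*

*(i) A unit eigenvector of $F'$ for one of its $k$ largest eigenvalues lies within $2w/g$ of $u\otimes\mathbb R^k$.*

*(ii) If $d<k$ and $\operatorname{gap}_dE\ge\gamma>0$, then $\operatorname{gap}_dF'\ge\gamma-2w^2/g$, and a unit eigenvector for one of the $d$ largest eigenvalues lies within $2w/g+4w^2/(g\gamma)$ of the range of $Q_u\otimes\Pi_d(E)$.*

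*Proof.* We may assume $\lambda_1(F)=0$. Write $z=u\otimes y+z'$ with $z'\perp u\otimes\mathbb R^k$. Then

$$\langle F'z,z\rangle\le\langle Ey,y\rangle+2w\|y\|\|z'\|+(w-g)\|z'\|^2\le\langle Ey,y\rangle+\frac{2w^2}g\|y\|^2-w\|z'\|^2.$$

Since $E\succeq-wI$ and $E$ is a compression of $F'$, the min-max principle gives

$$0\le\lambda_j(F')-\lambda_j(E)\le2w^2/g\qquad\text{for }j\le k.$$

This proves the assertion about the gap. Now let $z$ be a unit eigenvector for $\lambda=\lambda_j(F')\ge-w$. The component of the eigenvalue equation orthogonal to $u\otimes\mathbb R^k$ gives $(g-w)\|z'\|\le w$, hence (i). The other component reads $(\lambda-E)y=(u\otimes I)^\top Wz'$, so $\|(E-\lambda_j(E))y\|\le4w^2/g$. For $j\le d$ it follows that $\|y-\Pi_d(E)y\|\le4w^2/(g\gamma)$. □

In particular, for any symmetric $W$ with $\operatorname{gap}_dE>0$ and $d<k$,

$$\Pi_d(F\otimes I+\eta W)\to Q_u\otimes\Pi_d(E)\qquad\text{as }\eta\downarrow0.\tag{1}$$

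## 3 Upper bounds

The symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two [17]. For fixed $B$ and almost every $A$, the pencil $A+tB$ therefore has simple spectrum for all real $t$. Each finite sum in the definition of the length depends continuously on $A$. In bounding lengths we may thus assume simple spectrum, with analytic eigenvalues $\lambda_j(t)$ and analytic orthonormal eigenvectors $v_j(t)$. From now on a dot denotes the derivative in the parameter, except in $\dot X$.

### 3.1 Bounds in terms of the dimension

Crofton's formula states that a smooth curve on the unit sphere has length $\pi$ times the expected number of times it meets a uniformly random hyperplane through the origin. Its combination with a degree bound follows [18] and [5]. We apply it to all eigenvectors at once.

**Lemma 3.** *For a pencil of size $n$ with simple spectrum, $\sum_j\int_{\mathbb R}\|\dot v_j\|\,dt\le\pi\binom n2$.*

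*Proof.* For $u\in\mathbb R^n$ the Vandermonde formula gives

$$\det\left[u,F(t)u,\dots,F(t)^{n-1}u\right]=\pm\prod_j\langle v_j(t),u\rangle\prod_{i<j}(\lambda_i(t)-\lambda_j(t)).$$

The left side is a polynomial in $t$ of degree at most $\binom n2$, nonzero for almost every $u$. All factors on the right are analytic. Hence there are at most $\binom n2$ pairs $(j,t)$ with $\langle v_j(t),u\rangle=0$. Now average over $u$. □

*Proof (of the upper bounds in Theorems 1 and 2).* If $P=\sum_{j\le d}Q_{v_j}$, then $2P-I=\sum_j\pm Q_{v_j}$. Since $\|\dot Q_{v_j}\|_1=2\|\dot v_j\|$, we get $\|\dot P\|_1\le\sum_j\|\dot v_j\|$, and Lemma 3 bounds $\ell_d$. The same pointwise bound holds for $\Pi_+$ between the zeros of $\det F$. There are at most $n$ zeros, each producing a jump of trace norm at most $1$. Thus $\ell_+\le n+\pi\binom n2$.

If $P,P'$ are $\epsilon$-orthogonal and $\epsilon\le1/2$, then

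$$\|P-P'\|_1\ge\|P-P'\|_2^2=2d-2\operatorname{tr}(PP')>d.\tag{2}$$

Hence $N_d\le1+\ell_d/d$.

In the commuting case we use the sampling argument of Clarkson and Shor [4]. The matrix $T_\alpha$ can be taken diagonal, with affine entries $f_j(\alpha)$. The projections at $\alpha_1<\dots<\alpha_N$ correspond to index sets $E_i$ of size $d$ with $|E_i\cap E_{i+1}|<d/2$. Let $R$ contain each index independently with probability $1-e^{-1/d}\le1/d$. With probability at least $e^{-1/2}(1-e^{-1/2})^2>1/11$, the set $R$ meets both $E_i$ and $E_{i+1}$ but misses their intersection. The convex function $\max_{j\in R}f_j$ then has a kink in $(\alpha_i,\alpha_{i+1})$. It has at most $|R|$ kinks, so $(N-1)/11\le n/d$. □

A diagonal pencil consisting of $\lfloor n/d\rfloor$ tangents to the parabola $t^2$, each repeated $d$ times, shows that the last bound has the correct order.

### 3.2 A bound in terms of the condition number

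*Proof (of the upper bound in Theorem 3).* Normalize $I\preceq C\preceq\kappa I$. With $s=\alpha/(1-\alpha)$ it suffices to bound the length of $P(s)=\Pi_+(F(s))$, where $F(s)=sC-D$. We perturb $D$ to make the spectrum simple.

Let $\mu_1<\dots<\mu_n$ be the eigenvalues of $M=C^{-1/2}DC^{-1/2}$. By Sylvester's law of inertia $\lambda_j(\mu_j)=0$. Also $\dot\lambda_j=\langle Cv_j,v_j\rangle\in[1,\kappa]$, so

$$1\le\frac{\lambda_j(s)}{s-\mu_j}\le\kappa.\tag{3}$$

The jumps at the $\mu_j$ contribute $n$ to the length, and $P$ is constant on either side of $[\mu_1,\mu_n]$.

Fix $s\in(\mu_i,\mu_{i+1})$ and work in the eigenbasis of $F(s)$. Then $\dot P$ has zero diagonal blocks and off-diagonal block $Y_{jl}=C_{jl}/(\lambda_j+|\lambda_l|)$, where $j\le i<l$. Let $K=|F|^{-1/2}C|F|^{-1/2}$, with corresponding blocks $K_{++},K_{+-},K_{--}$. The formula

$$\frac{2\sqrt{xy}}{x+y}=\int_{\mathbb R}(x/y)^{\mathrm i\omega}\frac{d\omega}{\cosh\pi\omega},\qquad x,y>0,$$

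familiar from the operator arithmetic-geometric mean inequality [14], represents $2Y$ as an average of matrices $UK_{+-}V$ with $U,V$ unitary. Since $K\succ0$, we have $K_{+-}=K_{++}^{1/2}ZK_{--}^{1/2}$ with $\|Z\|\le1$. Let $a_1\ge\dots\ge a_i$ and $b_1\ge\dots\ge b_{n-i}$ be the eigenvalues of $K_{++}$ and $K_{--}$. Horn's inequality for the singular values of a product gives

$$\|\dot P\|_1=2\|Y\|_1\le\|K_{+-}\|_1\le\sum_{k\le\min(i,n-i)}\sqrt{a_kb_k}.\tag{4}$$

We compare these eigenvalues with their counterparts after whitening,

$$a_k^0=\frac1{s-\mu_{i+1-k}},\qquad b_k^0=\frac1{\mu_{i+k}-s}.$$

From $K\preceq\kappa|F|^{-1}$ and (3) we get $a_k\le\kappa a_k^0$ and $b_k\le\kappa b_k^0$. Next let $(F^{-1})_\pm$ be the positive and negative parts of $F^{-1}$. The $a_k$ and $b_k$ are the nonzero eigenvalues of the positive semidefinite matrices $A_\pm=C^{1/2}(F^{-1})_\pm C^{1/2}$, and $A_+-A_-=(sI-M)^{-1}$. Weyl's monotonicity theorem gives $a_k\ge a_k^0$ and $b_k\ge b_k^0$. Taking traces we find

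$$e(s):=\sum_{k\le n-i}(b_k-b_k^0)=\sum_{k\le i}(a_k-a_k^0)=\sum_{j\le i}\frac d{ds}\ln\frac{\lambda_j(s)}{s-\mu_j},$$

where the last step uses $K_{jj}=\dot\lambda_j/\lambda_j$. Integrating the $j$-th term from $\mu_j$ to $\mu_n$ and using (3) shows that $\int_{\mu_1}^{\mu_n}e\le n\ln\kappa$.

Put $\psi(x,y)=\min\{(x+y)/2,\ \kappa\sqrt{xy}\}$. The number $\sqrt{a_kb_k}$ is at most $(a_k+b_k)/2$ and at most $\kappa\sqrt{a_k^0b_k^0}$. So (4) implies

$$\|\dot P\|_1\le e(s)+\sum_{k\le\min(i,n-i)}\psi(a_k^0,b_k^0).$$

Fix $k$. The $k$-th term occurs only within the windows $[\mu_{rk},\mu_{(r+1)k}]$ with $1\le r\le n/k-1$. In such a window $a_k^0\le1/(s-\mu_{rk})$ and $b_k^0\le1/(\mu_{(r+1)k}-s)$. As $\psi$ is increasing and homogeneous, the window contributes at most

$$\int_0^1\psi\left(\frac1y,\frac1{1-y}\right)dy=\int_{\mathbb R}\min\left\{1,\frac\kappa{\cosh z}\right\}dz\le2(1+\ln2\kappa),$$

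where we substituted $y=1/(1+e^{-2z})$. There are at most $\sum_{k\le n}(n/k-1)\le n\ln n$ windows in all. Therefore

$$\ell_+\le n+n\ln\kappa+2n(1+\ln2\kappa)\ln n\le n(1+4\ln n)(1+\ln\kappa).\qquad\square$$

## 4 An example with geometrically decaying variances

Let $J$ be a symmetric tridiagonal matrix with all entries next to the diagonal equal to $1$ and with $\|J\|<2$. For $q\in(0,1)$ put $\Gamma=\operatorname{diag}(q,q^2,\dots,q^n)$. Lemma 1 applies to

$$C=\Gamma^2,\qquad D=\Gamma\left(\tfrac32I-\tfrac14J\right)\Gamma .$$

For the resulting process and $\alpha<1$, the matrix $T_\alpha$ is a positive multiple of

$$F_q(t)=\Gamma(tI+J)\Gamma,\qquad t=\frac{4\alpha}{1-\alpha}-6\in[-6,\infty).$$

Let $\Delta_j(t)$ be the leading principal minors of $tI+J$, with $\Delta_0=1$. All their zeros lie in $(-2,2)$. We show that the slow subspaces can be read off from the signs of the pivots $p_j=\Delta_j/\Delta_{j-1}$. The argument is of the kind used in relative perturbation theory [8].

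**Lemma 4.** *Suppose that no $\Delta_j$ vanishes at $t$.*

*(i) For every $j$*

$$\left|\Pi_+(F_q(t))_{jj}-1_{p_j>0}\right|\le\frac{q^2}{p_j^2}+\sum_{1\le i<j}q^{2(j-i)}\frac{\Delta_{i-1}^2}{\Delta_{j-1}^2}.$$

*(ii) If there are at least $d$ positive pivots, and the first $d$ have indices $j_1<\dots<j_d$, then $\Pi_d(F_q(t))$ is defined for small $q$ and converges to $\sum_kQ_{e_{j_k}}$ as $q\to0$.*

*Proof.* Gaussian elimination gives $F_q(t)=S\Lambda S^\top$, where $\Lambda$ is diagonal with entries $\Lambda_j=q^{2j}p_j$, and $S$ is unit lower bidiagonal with $S_{j+1,j}=q/p_j$. For $i\le j$ we have $(S^{-1})_{ji}=(-q)^{j-i}\Delta_{i-1}/\Delta_{j-1}$. Put $y_j=(S-I)e_j$ and $z_j=(S^{-\top}-I)e_j$. Then $\|y_j\|^2+\|z_j\|^2$ is at most the right side in (i).

If $u$ is a unit eigenvector with eigenvalue $\lambda$, the identity $F_qS^{-\top}=S\Lambda$ gives

$$(\lambda-\Lambda_j)\langle u,e_j\rangle=\Lambda_j\langle u,y_j\rangle-\lambda\langle u,z_j\rangle.\tag{5}$$

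If $\lambda$ and $\Lambda_j$ have opposite signs, it follows that $\langle u,e_j\rangle^2\le\langle u,y_j\rangle^2+\langle u,z_j\rangle^2$. Summing over all such members of an eigenbasis proves (i).

By Ostrowski's theorem $\lambda_k(S\Lambda S^\top)/\lambda_k(\Lambda)$ lies between the extreme eigenvalues of $SS^\top$. Since $S\to I$, we have $\lambda_k(F_q)/\Lambda_{j_k}\to1$ for each positive eigenvalue, so these are eventually simple. For $j\ne j_k$ the ratio $|\Lambda_j|/\lambda_k(F_q)$ tends to $0$ or $\infty$. By (5) the $j$-th coordinate of the $k$-th eigenvector then tends to $0$. □

### 4.1 Long paths

*Proof (of the lower bound in Theorem 2).* We have $\Delta_j=(t+J_{jj})\Delta_{j-1}-\Delta_{j-2}$, so consecutive minors have no common zero. Each $\Delta_j$ has $j$ simple real zeros, because an irreducible symmetric tridiagonal matrix has simple spectrum. Once the earlier diagonal entries are chosen, a given point is a zero of $\Delta_j$ for at most one value of $J_{jj}$. We can therefore choose small diagonal entries such that all zeros of $\Delta_1,\dots,\Delta_n$ are distinct. Surround the zeros by small disjoint closed intervals.

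At each of the $n$ zeros of $\Delta_n$ the rank of $P=\Pi_+(F_q)$ changes, contributing at least $1$ to the length. Consider one of the other $\binom n2$ intervals, around a zero of $\Delta_j$ with $j<n$. Here $P$ is smooth and $p_j$ changes sign. By Lemma 4 (i), the values of $f=P_{jj}$ at the two endpoints tend to $0$ and $1$, in some order, as $q\to0$. With $Y=P\dot P(I-P)$ we have $\dot P=Y+Y^\top$ and

$$|\dot f|=2|\langle Y(I-P)e_j,Pe_j\rangle|\le2\|Y\|\sqrt{f(1-f)}\le\|\dot P\|_1\sqrt{f(1-f)}.$$

The contribution of this interval thus has lower limit at least $\int_0^1df/\sqrt{f(1-f)}=\pi$. □

For the rest of this section $J$ has zero diagonal. With $t=-2\cos\theta$ the recursion gives

$$\Delta_j=(-1)^j\frac{\sin(j+1)\theta}{\sin\theta},\qquad p_j=-\frac{\sin(j+1)\theta}{\sin j\theta}.\tag{6}$$

*Proof (of the lower bound in Theorem 3).* Take $q=1/10$ and fix $j$. At least $(2j-1)/3$ of the angles $\theta=l\pi/(2j+1)$, $l\in\mathbb Z$, lie in $[\pi/3,2\pi/3]$. At these angles $p_j=(-1)^l$, and both $|\sin j\theta|$ and $|\sin(j+1)\theta|$ are at least $1/2$. Move the angles slightly, so that no minor vanishes and these two moduli remain above $1/3$. The error in Lemma 4 (i) is then at most $9q^2+9q^2/(1-q^2)<1/4$.

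The variation of $P_{jj}$ is therefore at least $(j-2)/3$. It is also at least $1$, as $P$ passes from $0$ to $I$. The variations of the diagonal entries sum to at least $\max\{n,\ n(n-3)/6\}\ge n^2/9$. Their sum is a lower bound for $\ell_+$, because $\|A\|_1\ge\sum_j|A_{jj}|$ for every matrix $A$.

In size $b$ the example has condition number $100^{b-1}$. Take $b=\min\{n,1+\lfloor\log_{100}\kappa\rfloor\}$ and form the direct sum of $\lfloor n/b\rfloor$ copies, with one smaller copy if necessary. Its condition number is at most $\kappa$, and $\ell_+\ge\lfloor n/b\rfloor b^2/9\ge nb/18$. Finally $b\ge\min\{n,1+\ln\kappa\}/6$. □

### 4.2 Slow subspaces given by Beatty sequences

Put $\theta=\pi/x$ with $x>1$ irrational. By (6), $p_i>0$ exactly when $(i\theta,(i+1)\theta)$ contains a multiple of $\pi$, that is, when $i=\lfloor jx\rfloor$ for some $j\ge1$. So for $dx\le n$ Lemma 4 (ii) shows that the $d$-dimensional slow subspace converges to

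$$\operatorname{span}\{e_{\lfloor x\rfloor},e_{\lfloor2x\rfloor},\dots,e_{\lfloor dx\rfloor}\}.\tag{7}$$

A change of order $1/d$ in $x$ suffices to replace most of these coordinates.

**Lemma 5.** *With $K=\lceil8/\epsilon\rceil$ we have $\nu_\epsilon((K+1)d,d)\ge d/K$.*

*Proof.* Choose $\lceil d/K\rceil$ irrational numbers in $(K,K+1)$ with spacing $K/d$. Let $x'$ and $x=x'+\delta$ be two of them, so $K/d\le\delta<1$. If $\lfloor jx\rfloor=\lfloor j'x'\rfloor$ with $1\le j\le d$, then $|j\delta-lx'|<1$ for the integer $l=j'-j$, and necessarily $l\ge0$.

For $l=0$ there are at most $1/\delta\le d/K$ such $j$. For $l\ge1$ we must have $l<d\delta/(K-1)\le2d\delta/K$, and each $l$ allows at most $2/\delta+1\le3/\delta$ values of $j$. The subspaces (7) for $x$ and $x'$ thus share at most $7d/K<\epsilon d$ coordinates. Now take $q$ sufficiently small. □

This proves Theorem 1 when $d$ is proportional to $n$. For smaller $d$ we need a second construction.

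## 5 Products of pencils

By (1), the leading eigenvector of one pencil determines the matrix $E$ which acts on a second, weakly coupled factor. We show that a pencil of size $h$ lets us prescribe $E$ at about $h^2/2$ values of the parameter. Multiplying the dimension by $k$ can then multiply the number of solutions by $k^2$.

### 5.1 Interpolation

The next lemma rests on a classical property of symmetric determinantal representations of plane curves, which goes back to Dixon [6].

**Lemma 6.** *For a dense set of pencils $F$ of size $h$ the following holds. On every open interval where $\operatorname{gap}_1F>0$, the projections $\Pi_1(F(t))$ span the space of symmetric matrices.*

*Proof.* Let $p(\lambda,t)$ and $R(\lambda,t)$ be the determinant and the adjugate of $\lambda I-A-tB$. Consider the conditions

(a) $p$ is irreducible over $\mathbb C$,

(b) the polynomials $R_{ij}$, $i\le j$, are linearly independent.

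Both are Zariski open in $(A,B)$. For (a) this holds because $p$ has degree exactly $h$ and the reducible forms of a given degree are Zariski closed. To see that both can be satisfied, let $A$ be diagonal with distinct entries $a_r$. If all entries of $B$ are $1$, then $p=f(\lambda)-tf'(\lambda)$ with $f=\prod(\lambda-a_r)$. This is irreducible, since $f$ and $f'$ are coprime. If instead $B$ is the matrix $J$ with zero diagonal, then

$$R_{ij}=t^{j-i}\Big(\prod_{r\notin[i,j]}(\lambda-a_r)+O(t)\Big),\qquad i\le j.$$

In a nontrivial linear relation, take the terms with smallest $j-i$, and among them the one with smallest $i$. Evaluating the coefficient of $t^{j-i}$ at $\lambda=a_i$ leaves only this term, a contradiction. Hence (a) and (b) hold together on a dense set.

Assume (a) and (b), and let $G$ be symmetric with $\operatorname{tr}(G\,\Pi_1(F(t)))=0$ on an interval. The matrix $R(\lambda_1(t),t)$ is a multiple of $\Pi_1(F(t))$. So the polynomial $\operatorname{tr}(GR)$, of degree less than $h$, has infinitely many zeros in common with $p$. By (a) and Bézout's theorem it vanishes identically, and (b) gives $G=0$. □

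**Lemma 7.** *Suppose that $N\le\nu_\epsilon(h,1)$ and $NK\le h(h+1)/2$. There are a pencil $F$ of size $h$ and disjoint compact intervals $I_1,\dots,I_N\subset[-1,1]$, on which $V(t)=\Pi_1(F(t))$ is defined, such that*

*(i) $V(t)$ and $V(t')$ are $\epsilon$-orthogonal whenever $t$ and $t'$ lie in different intervals,*

*(ii) there are points $t_{i1},\dots,t_{iK}\in I_i$ and symmetric matrices $G_{ir}$ with $\operatorname{tr}(G_{ir}V(t_{js}))=\delta_{ij}\delta_{rs}$.*

*Proof.* Start with $N$ pairwise $\epsilon$-orthogonal projections of some pencil, at parameters in $(-1,1)$. The defining inequalities are strict. We may therefore perturb the pencil to satisfy Lemma 6, and enlarge the parameters to intervals satisfying (i). The symmetric matrices have dimension $h(h+1)/2$, so Lemma 6 lets us choose the $t_{ir}$ one after another with the $V(t_{ir})$ linearly independent. Let the $G_{ir}$ be a dual system. □

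### 5.2 Multiplying the number of solutions

**Lemma 8.** *Let $N\le\nu_\epsilon(h,1)$ and $1\le d<k$.*

*(i) If $\mathbb R^k$ admits $K$ pairwise $\epsilon$-orthogonal projections of rank one, and $NK\le h(h+1)/2$, then $\nu_\epsilon(hk,1)\ge NK$.*

*(ii) If $2N\le h(h+1)/2$, then $\nu_\epsilon(hk,d)\ge N\nu_\epsilon(k,d)$.*

*Proof.* In both cases we take $F$ from Lemma 7 and use the pencil $F(t)\otimes I+\eta W$.

For (i) let $R_1,\dots,R_K$ be the given projections and put $W=\sum_{i,r}G_{ir}\otimes R_r$. At $t_{ir}$ we have $E=R_r$, so by (1) the leading projection tends to $V(t_{ir})\otimes R_r$. These limits are pairwise $\epsilon$-orthogonal, because

$$\operatorname{tr}\big((V\otimes R)(V'\otimes R')\big)=\operatorname{tr}(VV')\operatorname{tr}(RR').\tag{8}$$

The same is then true for small $\eta>0$.

For (ii) let $F'(s)=A'+sB'$ attain $\nu_\epsilon(k,d)$ at parameters $s_r\in[-1,1]$. Use Lemma 7 with $K=2$, and put $G=\sum_i(G_{i2}-G_{i1})$ and $W=I\otimes A'+G\otimes B'$. Now $E=F'(f(t))$, where $f(t)=\operatorname{tr}(GV(t))$. On every $I_i$ the function $f$ is continuous and takes the values $-1$ and $1$, hence every value $s_r$. At such a point the limit in (1) is $V(t)\otimes\Pi_d(F'(s_r))$. We conclude by (8) as before. □

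*Proof (of the lower bound in Theorem 1).* Choose $k_0\ge2$ with $k_0^4e^{-k_0\epsilon/2}<1$. By Hoeffding's inequality and a union bound, $k_0^2$ independent normalized sign vectors in $\mathbb R^{k_0}$ define pairwise $\epsilon$-orthogonal projections with positive probability.

Let $h_j=2k_0^{j+1}$. We claim that $\nu_\epsilon(h_j,1)\ge k_0^{2j}$. This is trivial for $j=0$, and Lemma 8 (i) gives the inductive step, since $k_0^{2j}k_0^2=h_j^2/4$. By monotonicity

$$\nu_\epsilon(h,1)\ge c_0h^2\quad\text{for all }h\ge1,\qquad c_0=\frac1{4k_0^4}.\tag{9}$$

For general $d$ put $K=\lceil8/\epsilon\rceil$ and $k=(K+1)d$, so that $k\le9d/\epsilon\le n$. Let $h=\lfloor n/k\rfloor\ge n/(2k)$ and $N=\lceil c_0h^2\rceil$. If $h\ge2$, then $2N\le h^2/32+2\le h(h+1)/2$, and Lemma 8 (ii) applies. If $h=1$, its conclusion is trivial. With Lemma 5 we obtain

$$\nu_\epsilon(n,d)\ge N\nu_\epsilon(k,d)\ge c_0h^2\frac dK\ge\frac{c_0}{4K(K+1)^2}\cdot\frac{n^2}d.\qquad\square$$

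The result extends to finer resolutions. Let $1\le\delta\le d\le n/2$ be integers with $\delta\le n/36$. Apply Theorem 1 with $\epsilon=1/2$ and rank $\delta$ in dimension $n-d+\delta$, and append $d-\delta$ large diagonal entries to the pencil. By (2) and Theorem 2, the maximal number of $P^d_\alpha$ at mutual trace distance greater than $\delta$ is of order $n^2/\delta$. In particular $\sup_X\ell_d(X)$ is of order $n^2$, uniformly in $d\le n/2$.

### 5.3 Polynomial gaps

To control the gaps we use one fixed pencil repeatedly, with geometrically decreasing couplings. This separation of scales is that of Wilson's chains [19].

*Proof (of Theorem 4).* By (9) we can fix $k$ so large that Lemma 7 applies with $h=k$, $N=\lceil k^{2-\vartheta/2}\rceil$, $K=2$ and $\epsilon/4$ in place of $\epsilon$. We obtain a pencil $F(s)=A+sB$ and intervals $I_1,\dots,I_N$, on which $\operatorname{gap}_1F\ge\gamma$ for some $\gamma>0$. The leading unit eigenvectors satisfy $|\langle v(s),v(s')\rangle|<\sqrt\epsilon/2$ if $s$ and $s'$ lie in different intervals. With $G=2\sum_i(G_{i2}-G_{i1})$, the function $f(s)=\langle Gv(s),v(s)\rangle$ takes the values $-2$ and $2$ in every interval. Put $w=\|A\|+\|G\|\|B\|$.

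Let $G_j$ act as $G$ on the last factor of $(\mathbb R^k)^{\otimes j}$. Define $F_1=F$ and

$$F_{j+1}(t)=F_j(t)\otimes I+\eta^j(I\otimes A+G_j\otimes B).$$

Where $\operatorname{gap}_1F_j(t)>0$, let $u_j(t)$ be a leading unit eigenvector and put $s_j(t)=\langle G_ju_j(t),u_j(t)\rangle$. Also put $u_0=1$ and $s_0(t)=t$. In what follows, the implied constants and the required smallness of $\eta>0$ depend only on $F,G,\gamma$ and $\epsilon$.

We claim that to each word $(i_1,\dots,i_j)\in\{1,\dots,N\}^j$ there corresponds a compact interval, contained in the intervals of its prefixes, which $s_{j-1}$ maps onto $I_{i_j}$ and on which

$$\operatorname{gap}_1F_j\ge\gamma\eta^{j-1}/2,\qquad u_j=\pm u_{j-1}\otimes v(s_{j-1})+O(\eta).\tag{10}$$

For $j=1$ take $I_{i_1}$. Assume the claim for a word of length $j$. On its interval $s_j$ is continuous and $s_j=f(s_{j-1})+O(\eta)$, so the range of $s_j$ contains $[-1,1]$. For each $i_{j+1}$ there is therefore a compact subinterval which $s_j$ maps onto $I_{i_{j+1}}$. There we apply Lemma 2 with $g=\gamma\eta^{j-1}/2$, with $\|W\|\le w\eta^j$ and with $E=\eta^jF(s_j)$, whose gap is at least $\gamma\eta^j$. We get

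$$\operatorname{gap}_1F_{j+1}\ge\gamma\eta^j-4w^2\eta^{j+1}/\gamma\ge\gamma\eta^j/2,$$

and $u_{j+1}$ lies within $(4w/\gamma+8w^2/\gamma^2)\eta$ of the line through $u_j\otimes v(s_j)$. This constant does not depend on $j$, and the claim follows.

Choose one parameter in the interval of each word of length $L$. We must check that the errors in (10) do not accumulate. For $j\le L$ we have $\|F_L-F_j\otimes I\|\le2w\eta^j$. A single application of Lemma 2 (i), together with (10), gives

$$u_L=u_{j-1}\otimes v(s_{j-1})\otimes y+O(\eta),\qquad\|y\|\le1.$$

If two words differ in position $j$, their eigenvectors thus satisfy

$$|\langle u_L,u_L'\rangle|\le\sqrt\epsilon/2+O(\eta)\le\tfrac34\sqrt\epsilon.\tag{11}$$

Fix such an $\eta$, and let $k^L\le n<k^{L+1}$. There are $N^L\ge(n/k)^{2-\vartheta/2}$ words, which is at least $n^{2-\vartheta}$ for large $n$. On $[-1,1]$ we have $\|F_L\|\le2w$. Extend $F_L$ to size $n$ with diagonal entries $-2w-1$, substitute $t=2\alpha-1$, divide by $6(2w+1)$ and apply Lemma 1 (ii). The gaps of $T_\alpha$ at the chosen parameters are at least a constant times $\eta^L/n$. This exceeds $n^{-c}$ for a suitable $c$, since $L\le\log_kn$.

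For the empirical statement let $Z_t$ be either $Q_{X_t}-C$ or $Q_{\dot X_t}-D$. Then $\mathbb EZ_t=0$ and $\|Z_t\|_2\le2$, so $|\mathbb E\operatorname{tr}(Z_0Z_\tau)|\le8\beta(\tau-1)$ for $\tau\ge2$. Expanding the square gives $\mathbb E\|m^{-1}\sum_{t=1}^mZ_t\|_2^2=O(1/m)$, with an absolute constant. If $m\ge n^{2c+4}$, Markov's inequality shows that

$$\sup_\alpha\|\hat T_\alpha-T_\alpha\|\le n^{-c-1}$$

with probability $1-O(n^{-2})$. By Lemma 2 (i), with a one-dimensional second factor, each of the chosen eigenvectors is then estimated within $O(1/n)$, up to sign. The conclusion follows from (11). □

## 6 Conclusion

The slow subspaces of one process at different scales need not form a hierarchy. In the worst case their number is of order $n^2/d$, and a search over the trade-off parameter which is to come close to all of them needs that many values.

Some gaps remain. Theorems 2 and 3 determine the dependence of $\ell_+$ on the condition number only up to a factor $\ln n$. For $\ell_d$ we have the order of growth but not the constant. We also do not know if the loss $\vartheta$ in Theorem 4 is necessary. Finally, all our lower bounds come from constructed processes, and it would be useful to know the length of the path for natural image sequences.

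## Appendix: Table of notation

| Notation | Meaning | Section |
|---|---|---|
| $C$, $D$ | covariances of the process and its velocity | 1 |
| $T_\alpha$, $\hat T_\alpha$ | $\alpha C-(1-\alpha)D$ and its empirical version | 1 |
| $P^d_\alpha$, $P^+_\alpha$ | optimal projections of rank $d$ and of free rank | 1 |
| $N_d(X,\epsilon)$ | number of pairwise $\epsilon$-orthogonal solutions | 1 |
| $\ell_d$, $\ell_+$ | trace-norm lengths of the solution paths | 1 |
| $\Pi_d$, $\Pi_+$ | dominant and positive spectral projections | 2 |
| $\operatorname{gap}_d$ | $\lambda_d-\lambda_{d+1}$ | 2 |
| $\nu_\epsilon(n,d)$ | maximal number of solutions for a pencil of size $n$ | 2.1 |
| $\Delta_j$, $p_j$ | leading minors and pivots of $tI+J$ | 4 |
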